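# Minimum interfaces give optimal triangulations of long dynamic Bayesian networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much is lost when a dynamic Bayesian network is triangulated with a constrained elimination order. Chopin and Wuillemin (2010) found a minimum interface in polynomial time. Away from the two ends of the network, they bounded the resulting cliques by the size of the interface times the size of a slice. We replace this bound by exact optimality. From a two-slice model with $h$ variables per slice, we build in polynomial time two graphs that do not depend on the length $T$. Optimal orders of these graphs, one of them repeated at every time step, minimize the largest clique among *all* elimination orders once $T\ge h(8k+5)$, where $k$ is the binary logarithm of the larger of their two optimal clique sizes, rounded down. The cardinalities and the prior are arbitrary. Ordering the two graphs optimally is NP-hard, but guarantees for static networks carry over without loss. For the sum of the clique sizes, repeating one slice can lose a factor $\Omega(h)$, while optimally triangulated blocks of polynomially many slices come within $1+\varepsilon$ of the best asymptotic cost per slice.

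## 1 Introduction

Speech recognition, tracking and diagnosis all require reasoning about a state that changes over time. A *dynamic Bayesian network* (dBN) describes such a process by a prior and a transition model, which is copied once per time step. Exact inference in the unrolled network is usually based on a triangulation, and its cost is governed by the sizes of the cliques. Minimizing the largest clique is NP-hard (Arnborg et al., 1987). For a dBN, the graph to be triangulated also grows with the observation sequence.

The usual remedy is *constrained elimination* (Darwiche, 2001; Bilmes and Bartels, 2003). The network is cut along an *interface* and its translates, one piece is triangulated, and the result is repeated. Chopin and Wuillemin (2010) showed that a minimum interface can be found by minimum cuts, and derived an upper bound on the cliques. That bound does not compare the constrained order with the best unconstrained one, which may depend on the length and need not be periodic.

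In this paper, we prove that a suitable constrained order is optimal for the largest clique, for every two-slice model and every length above an explicit polynomial threshold. The order repeats after a single time step, and is obtained from two graphs computed with one minimum cut. To our knowledge, no such guarantee was known. We also show that the sum of the clique sizes behaves differently: a long period may be needed, and a polynomial period is asymptotically near-optimal.

Section 2 fixes the notation and relates interfaces to an infinite graph. Section 3 reviews earlier work. Section 4 contains the construction and the proofs. Section 5 gives examples that mark the limits of the results, and Section 6 concludes.

## 2 Dynamic Bayesian networks

Slice $t$ consists of the variables $X_t^1,\dots,X_t^h$. The cardinality of $X^i_t$ is at least 2 and does not depend on $t$. For a finite set $A$ of nodes, $size(A)$ is the product of their cardinalities and $w(A)=\log_2 size(A)$ is the *weight* of $A$. Thus $w$ is additive and $|A|\le w(A)$. The size of a slice is $s_{\rm slice}$.

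**Definition 1.** A *2-TBN* consists of a prior network on slice 0 and a transition model, which gives each node of slice $t$ its parents in slices $t-1$ and $t$, in the same acyclic way for all $t\ge1$. For $T\ge 1$, we write $M_T$ for the moral graph of the network unrolled over slices $0,\dots,T$.

**Definition 2.** The *stationary graph* $G$ is the moral graph obtained by applying the transition model at every $t\in\mathbb Z$. Its subgraph induced by slices $a,\dots,b$ is $G[a,b]$. The *shift* $\tau:X^i_t\mapsto X^i_{t+1}$ is an automorphism of $G$. We write $N(A)$ for the set of nodes outside $A$ that are adjacent in $G$ to a node of $A$.

Every edge lies within one slice or joins consecutive slices. The graphs $M_T$ and $G[0,T]$ have the same edges, with two exceptions. Inside slice 0 they may differ in either direction, and inside slice $T$ the graph $M_T$ may have fewer edges.

We call the prior *compatible* if every edge of $M_T$ inside slice 0 belongs to $G$. This holds, for instance, if the prior has no arcs, or has the intra-slice arcs of the transition model. We assume compatibility only where we say so.

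### 2.1 Interfaces and futures

Following Chopin and Wuillemin (2010), an *interface* of $M_T$ is a set of nodes meeting every path from slice 0 to slice $T$. Let $\lambda$ be the least weight of an interface, over all $T$.

For $a<b$, a *crossing of $[a,b]$* is a path of $G$ from slice $a$ to slice $b$ whose inner nodes lie strictly between these slices. A crossing uses no edge inside slice $a$ or $b$. Hence the interfaces of $M_T$ are exactly the sets of its nodes that meet all crossings of $[0,T]$.

**Definition 3.** A *future* is a set $R$ of nodes of $G$ that contains all sufficiently late slices and is disjoint from all sufficiently early slices. It is *minimum* if it minimizes $f(R)=w(N(R))$.

**Proposition 1.** *Let $R$ be a minimum future.*

*(a) $f(R)=\lambda$.*

*(b) Let $C$ be a connected component of $G$, let $a<b$, and let $Z$ be a finite set with $w(Z)<w(N(R)\cap C)$. Then $C$ contains a crossing of $[a,b]$ that avoids $Z$.*

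*Proof.* Let $C$ be a union of components, and suppose that a finite set $Z$ meets every crossing of $[a,b]$ in $C$. Let $Z'$ be the part of $Z$ in slices $a,\dots,b$. Let $F$ be the set of nodes of $C$ joined in $G-Z'$ to a slice later than $b$. Then $F$ contains all nodes of $C$ later than $b$, it contains no node at a time $\le a$, and $N(F)\subseteq Z'$.

When $C$ is all of $G$ and $Z$ is a minimum interface, $F$ is a future, so $f(R)\le\lambda$. Conversely, if $R$ misses slice $a$ and contains slice $b>a$, then $N(R)$ meets every crossing of $[a,b]$. After a shift this gives $f(R)\ge\lambda$, proving (a).

If (b) failed, $(R\setminus C)\cup F$ would be a future of value at most $w(N(R)\setminus C)+w(Z)<f(R)$. □

Taking $Z=\emptyset$ in (b) shows that a component which meets $N(R)$ meets every slice.

## 3 Triangulation and complexity

Eliminating a node $v$ *creates* the clique formed by $v$ and its current neighbors. These cliques are described by a classical lemma.

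**Lemma 1** (Rose et al., 1976). *The clique created by $v$ consists of $v$ and the later nodes that are joined to $v$ by a path whose inner nodes are all eliminated before $v$.*

A *junction tree*, or tree decomposition, of a finite graph $\Gamma$ is a tree with a *bag* $B_u$ of nodes at each vertex $u$. Every edge must lie in a bag, and the bags containing any given node must form a nonempty subtree. Over all junction trees of $\Gamma$, let

- $m(\Gamma)$ be the least possible size of the largest bag;
- $tot(\Gamma)$ be the least possible sum of the sizes of the nonempty bags.

We use the following standard facts (see Heggernes, 2006). The value $m(\Gamma)$ is also the minimum, over all elimination orders, of the size of the largest created clique. An order attaining it is *optimal*. The value $tot(\Gamma)$ is the minimum, over all triangulations, of the sum of the sizes of the maximal cliques. Neither value increases on passing to a subgraph. The bags that meet a connected set form a subtree, and every clique lies in a bag.

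Finally, from a junction tree and a clique $Q$ we can obtain an order that ends with $Q$ and creates only subsets of bags. To do so, root the tree at a bag containing $Q$, and eliminate the nodes by decreasing depth of their highest bag, keeping $Q$ for last.

For dBNs, Darwiche (2001) bounded the cliques of slice-by-slice elimination in terms of the forward and backward interfaces. Bilmes and Bartels (2003) allowed an interface to span several slices and the repeated block to contain several slices. They searched for the interface in exponential time. The result we improve is the following.

**Theorem 1** (Chopin and Wuillemin, 2010). *A minimum interface $I$ can be computed in polynomial time. Let MIN-ELIM eliminate the nodes to the left of $I$, then those to the left of each successive translate of $I$, and then the rest. Outside the first and last groups, it creates cliques of size at most $size(I)\cdot s_{\rm slice}$.*

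Constraints can be harmful in general. Bilmes and Bartels report a "snake-like" template on which no constrained scheme is optimal. Their templates allow backward arcs and a special final section, and their scheme makes the whole interface a clique. We work with 2-TBNs, and complete the interface separately in each component of $G$.

In the language of Bodlaender and Koster (2006), we will show that minimum interfaces act as *safe separators* in long networks. The operation we perform on junction trees comes from work on lean tree decompositions (Thomas, 1990; Bellenbaum and Diestel, 2002), and is called the pulling lemma by Korhonen and Lokshtanov (2023). It applies to a separator that is linked to a bag. Our contribution is to show that periodicity forces a suitable bag to exist, on either side of the interface and with arbitrary weights. In a related direction, Chaplick et al. (2023) study when a ladder with two rails can be lengthened without changing the treewidth of a graph.

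## 4 Optimal triangulation from a minimum interface

We first choose a minimum interface whose translates are nested, and use it to define the order. We then prove that the order is optimal, and finally turn to the sum of the clique sizes.

### 4.1 Finding nested interfaces

**Proposition 2.** *There are $r_1,\dots,r_h\in\{1,\dots,h\}$ such that $R_0=\{X^i_t: t\ge r_i\}$ is a minimum future. They can be computed in polynomial time from a minimum interface of $M_h$.*

*Proof.* Write $N[R]=R\cup N(R)$. We have $N[R\cup R']=N[R]\cup N[R']$ and $N[R\cap R']\subseteq N[R]\cap N[R']$. Comparing the contributions of each node gives
$$f(R\cup R')+f(R\cap R')\le f(R)+f(R').$$
So the union of two minimum futures is minimum.

Let $R$ be minimum. Since $\tau^nR\subseteq R$ for all large $n$, the set $\bigcup_{n\ge0}\tau^nR$ is a finite union of minimum futures, and is therefore minimum. It equals $\{X^i_t:t\ge r_i\}$, where $r_i$ is the first time $t$ with $X^i_t\in R$.

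Let $A_i$ be the set of pairs $(j,d)$ such that $X^j_d$ is equal or adjacent to $X^i_0$. Then $|d|\le1$ and $(i,0)\in A_i$. For the future defined by any integer vector $r$, the node $X^i_t$ is on the boundary exactly when $\min_{(j,d)\in A_i}(r_j-d)\le t<r_i$. Hence
$$f=\sum_{i=1}^h w(X^i_0)\max_{(j,d)\in A_i}(r_i-r_j+d).\tag{1}$$

Suppose that two consecutive values taken by $r$ differ by at least 2, and lower all values above this gap by one. A term $r_i-r_j+d$ increases only if $r_i$ is below the gap and $r_j$ is above it. In that case it remains at most 0, which is the value of the term for $(i,0)$. So $f$ does not increase. By repeating this step and then shifting, we obtain $r\in\{1,\dots,h\}^h$.

The resulting future misses slice 0 and contains slice $h$, so $M_h$ has an interface of weight $\lambda$. Given such an interface $Z$, a search from slice $h+1$ in $G[0,h+1]-Z$ determines the minimum future $F$ from the proof of Proposition 1. The steps above then give $r$ in polynomial time. □

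Thus the cut reduction of Chopin and Wuillemin is needed only once, with $T=h$. The logarithmic weights need only polynomial precision, because the sizes being compared are integers with polynomially many digits.

*Remark.* Formula (1) has the form of register minimization by retiming (Leiserson and Saxe, 1991), and minimum cuts in infinite periodic networks were studied by Orlin (1983). We use Proposition 2 as a tool and claim no novelty for the idea behind it.

### 4.2 Building a periodic order

Fix $R_0$ as in Proposition 2. Put $R_t=\tau^tR_0$ and $I_t=N(R_t)$, and let $L_t$ consist of all nodes outside $R_t\cup I_t$. Then:

- $R_t$ contains every slice $\ge t+h$ and misses every slice $\le t$;
- $I_t$ lies in slices $t,\dots,t+h-1$;
- $L_t$ contains every slice $<t$ and has no neighbor in $R_t$;
- $R_{t+1}\subseteq R_t$, and $R_t\setminus R_{t+1}$ contains exactly one copy of each variable.

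To *complete* $I_t$ means to make $I_t\cap C$ a clique for each component $C$ of $G$.

**Definition 4.** For $S\ge1$, the *block* $H_S$ is the subgraph of $G$ induced by $(R_0\setminus R_S)\cup I_0$, with $I_0$ and $I_S$ completed. We write $H=H_1$. The *prologue* $P$ is $M_T-R_0$ with $I_0$ completed. It is the same graph for all $T\ge h$.

The block contains $I_S$, because $I_S\subseteq N[R_0]\setminus R_S$. The graph $P$ has at most $h^2$ nodes. The graph $H$ has $h+|I_0|$ nodes, which is at most $2h$ when all cardinalities are equal. The bound in Theorem 1 is the size of the whole node set of $H$.

The graph $H$ is the disjoint union of its intersections with the components of $G$, and $I_0$ induces a clique in each of them. So any junction tree of $H$ yields an order that ends with $I_0$ and creates only subsets of bags. In particular, some optimal order of $H$ ends with $I_0$. Figure 1 defines our order, which runs backward in time.

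> **Require:** $T\ge h$, an order $\pi$ of $H$ ending with $I_0$, and an order $\sigma$ of $P$.
>
> **Ensure:** An elimination order of $M_T$.
>
> 1. For $t=T-1,\dots,0$, eliminate the nodes of $M_T$ in $R_t\setminus R_{t+1}$, following $\pi$ shifted by $t$.
> 2. Eliminate the nodes of $P$, following $\sigma$.

Figure 1: The order REV-ELIM.

**Proposition 3.** *In REV-ELIM, the clique created by a node of $R_0$ is contained in a shift of a clique created by $\pi$. The clique created by a node of $P$ is contained in a clique created by $\sigma$.*

*Proof.* Let $Q$ be a path of $M_T$ from $v$ to a later node $x$, with all inner nodes eliminated before $v$.

Suppose that $v\in R_t\setminus R_{t+1}$ with $t\ge0$. Every edge of $Q$ has an end in $R_t$, hence outside slice 0. So $Q$ is a path of $G$, and $x\in(R_t\cup I_t)\setminus R_{t+1}$. Each maximal stretch of $Q$ in $R_{t+1}$ lies between two nodes of $I_{t+1}$ from the same component of $G$. These nodes are adjacent in $\tau^tH$, so the stretch can be replaced by an edge. We obtain a path of $\tau^tH$ from $v$ to $x$. In the shifted order $\pi$, its inner nodes precede $v$, and $x$ follows $v$. Lemma 1 gives the claim.

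If $v\in P$, we replace the maximal stretches in $R_0$ in the same way and obtain a path of $P$. □

Every $G[a,b]$ has a shifted copy that lies in $R_0$ and is a subgraph of some $M_T$. By Lemma 1, restricting an order to a subgraph can only shrink the created cliques. So the shifts of an optimal $\pi$ give an order showing that
$$m(G[a,b])\le m(H)\qquad\text{for all }a\le b.\tag{2}$$

### 4.3 Proving optimality

We now state the main result.

**Theorem 2.** *Consider any 2-TBN with $h$ variables per slice. The graphs $P$ and $H$ can be computed in polynomial time. Let*
$$m^*=\max\{m(P),m(H)\},\qquad k=\lfloor\log_2m^*\rfloor .$$
*With optimal $\pi$ and $\sigma$, REV-ELIM creates cliques of size at most $m^*$ for every $T\ge h$. Moreover,*
$$m(M_T)=m^*\qquad\text{for every }T\ge h(8k+5),$$
*so for these lengths REV-ELIM is optimal among all elimination orders.*

Propositions 2 and 3 give the first two claims. For the lower bound, we turn an arbitrary junction tree of $M_T$ into junction trees of $P$ and $H$ without enlarging any bag. This takes three lemmas.

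**Lemma 2.** *Let $C$ be a component of $G$ that meets every slice. Any $2h-1$ consecutive slices contain a connected subset of $C$ that includes all nodes of $C$ in the middle slice.*

*Proof.* Let $\Pi_n$ be the partition of $\{1,\dots,h\}$ in which $i$ and $j$ are together when $X_0^i$ and $X_0^j$ are connected in $G[0,n]$. The partition $\Pi_{n+1}$ is equal to or coarser than $\Pi_n$. It is also determined by $\Pi_n$, by a rule independent of $n$: take $G[0,1]$, join the nodes of slice 1 whose indices are together in $\Pi_n$, and read off the connectivity of slice 0.

So the sequence is constant as soon as two consecutive terms agree. It changes at most $h-1$ times, and is therefore constant from $\Pi_{h-1}$ on. The same argument applies with time reversed.

Now cut a path between two nodes of slice $t$ at each of its visits to that slice. Each part stays in slices $\ge t$ or in slices $\le t$. It can therefore be replaced by a path in $G[t,t+h-1]$ or $G[t-h+1,t]$. Hence all nodes of $C$ in slice $t$ lie in one component of $G[t-h+1,t+h-1]$. □

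We call such a set a *barrier* of $C$. Every path in $C$ that visits the middle slice meets it. The next lemma is a weighted form of the pulling lemma, in which barriers are used to choose the bag.

**Lemma 3.** *Let $\Gamma$ have a junction tree whose bags $B_u$ contain at most $k$ nodes each. Let $J$ and $W$ be disjoint sets of nodes, and let $K_1,\dots,K_{2k+1}$ be disjoint nonempty connected subsets of $W$. Assume that:*

$(*)$ *for every set $Z$ with $w(Z)<w(J)$, some path of $\Gamma[J\cup W]-Z$ starts in $J$ and meets every $K_i$.*

*Then the graph obtained by deleting $W$ and making $J$ a clique has a junction tree $(B'_u)$, on the same tree, with $w(B'_u)\le w(B_u)$ for all $u$.*

*Proof.* For each $i$, put a mark on a tree vertex whose bag meets $K_i$. A vertex may receive several marks. Root the tree at a centroid $z$ of the marks, so that each component of the tree minus $z$ carries at most $k$ of them.

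Let $D_u$ be the set of nodes that occur in a bag below $u$ but not in $B_u$. Define
$$B'_u=(B_u\setminus W)\cup(J\cap D_u).$$
This deletes $W$ and extends the subtree of each node of $J$ up to the root. In particular $J\subseteq B'_z$, so we have a junction tree of the new graph.

Suppose that $w(B'_u)>w(B_u)$ for some $u$. Then $w(J\cap D_u)>w(B_u\cap W)$, so
$$Z=(B_u\cap W)\cup(J\setminus D_u)$$
has weight less than $w(J)$. Let $Q$ be the path given by $(*)$. It starts in $D_u$. It avoids $B_u$, because $Z$ contains $B_u\cap(J\cup W)$.

At least $k+1$ of the sets $K_i$ avoid $B_u$. Their union with $Q$ is a connected set that avoids $B_u$. All bags meeting this set therefore lie in one component of the tree minus $u$. Since the set meets $D_u$, that component is the subtree of a child of $u$. This subtree does not contain $z$ and carries at least $k+1$ marks, contradicting the choice of $z$. □

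**Lemma 4.** *Let $k,S\ge1$ be any integers, and let $\Delta=(2k+1)(2h-1)$. Suppose that $\Gamma$ has a junction tree whose bags all have size less than $2^{k+1}$.*

*(a) If $\Gamma=M_T$ with $T\ge h+\Delta$, then $P$ has a junction tree on the same tree in which no bag has increased in size.*

*(b) If $\Gamma=G[-\Delta,S+h+\Delta-1]$, the same holds for $H_S$.*

*Proof.* A bag of size less than $2^{k+1}$ has at most $k$ nodes. Lemma 3 does not increase sizes, so we may apply it repeatedly.

*Removing the future.* Put $b=0$ in case (a) and $b=S$ in case (b), and let $e=b+h+\Delta-1$. For each component $C$ of $G$ that meets $I_b$, take
$$J=I_b\cap C,\qquad W=R_b\cap C\cap V(\Gamma).$$
By Proposition 1, $C$ meets every slice. By Lemma 2, the $\Delta$ slices $b+h,\dots,e$ contain $2k+1$ disjoint barriers of $C$. They lie in $W$. They are connected in $\Gamma$, since in case (a) these slices lie strictly between 0 and $T$.

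To check $(*)$, let $w(Z)<w(J)$. As $R_b$ is a minimum future, Proposition 1(b) gives a crossing of $[b,e]$ in $C$ that avoids $Z$. This crossing is a path of $\Gamma$, and it starts outside $R_b$ and ends inside it. Keep the part that begins at its last node outside $R_b$. That node is in $J$, at a time before $b+h$, and all following nodes are in $W$. This part visits every slice from $b+h$ to $e$, so it meets every barrier.

We apply Lemma 3 to these components in turn. Each application deletes only nodes of its own component, so the hypotheses remain valid for the others. In case (a), the resulting graph contains $P$. Removing the surplus nodes from the bags finishes this case.

*Removing the past.* In case (b), we continue with each component $C$ that meets $I_0$. Take
$$J=I_0\cap C,\qquad W=L_0\cap C\cap V(\Gamma),$$
with $2k+1$ disjoint barriers in slices $-\Delta,\dots,-1$. No node of $J\cup W$ was deleted in the first step, because $R_S\subseteq R_0$.

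If $w(Z)<w(J)$, Proposition 1(b) gives a crossing of $[-\Delta,h]$ in $C$ that avoids $Z$. It starts in $L_0$ and ends in $R_0$. Its first node outside $L_0$ is in $J$, at a time $\ge0$. The part up to that node, read backward, satisfies $(*)$.

After applying Lemma 3 to all these components, we have completed both $I_0$ and $I_S$, and deleted only nodes of $L_0\cup R_S$. The resulting graph contains $H_S$, and we again remove the surplus nodes. □

*Proof of Theorem 2.* Let $T\ge h(8k+5)$ and $\Delta=(2k+1)(2h-1)$. Then
$$T\ge 8hk+5h-4k=h+2+2\Delta .$$
By Proposition 3, $m(M_T)\le m^*<2^{k+1}$. Take a junction tree attaining $m(M_T)$. Lemma 4(a) gives $m(P)\le m(M_T)$.

The graph $M_T$ contains $G[1,T-1]$, which has at least $h+1+2\Delta$ slices. It therefore contains a shifted copy of the graph in Lemma 4(b) for $S=1$. Restricting the bags to that copy and applying the lemma gives $m(H)\le m(M_T)$. □

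Pairs of consecutive slices form the bags of a junction tree of $M_T$. Hence $m^*\le s_{\rm slice}^2$, and the threshold on $T$ is polynomial in the description of the 2-TBN.

**Corollary 1.** *Let $T\ge h(8k+5)$.*

*(a) If the prior is compatible, then $m(M_T)=m(H)$, and the shifts of an optimal $\pi$ alone give an optimal order.*

*(b) If $G$ is connected, then some order of the form MIN-ELIM for the interface $I_0$ is optimal.*

*Proof.* In (a), $M_T$ is a subgraph of $G[0,T]$, so (2) and Theorem 2 apply.

In (b), $I_0$ is a clique of $P$ and $I_1$ is a clique of $H$. Choose optimal orders of $P$ and $H$ ending with these cliques. Eliminate the nodes of $M_T$ in $L_0$ by the first order. Then, for $t=0,1,\dots$, eliminate those in $L_{t+1}\setminus L_t$ by the second order shifted by $t$.

Consider a path as in Lemma 1, starting at $v$. For $t\ge0$, no edge of $M_T$ joins $L_t$ to $R_t$. So if $v\in L_0$, the path lies in $P$. If $v\in L_{t+1}\setminus L_t$, the path avoids $R_{t+1}$, and each maximal stretch in $L_t$ can be replaced by an edge of the clique $I_t$. Any remaining edge inside slice 0 also has both ends in $I_t$. We obtain a path of $\tau^tH$ and conclude as in Proposition 3. □

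**Corollary 2.** *(a) An optimal $\pi$ can be computed in time $2^h$ times a polynomial in the description of the 2-TBN.*

*(b) Suppose that all variables have cardinality $q$, and write $m^*=q^d$. In polynomial time, one can find $\pi$ and $\sigma$ for which all cliques of REV-ELIM have $O(d\sqrt{\log(d+1)})$ nodes, for every $T\ge h$.*

*(c) Given a 2-TBN and an integer $\beta$, deciding whether $m(M_T)\le\beta$ for all $T$ is NP-complete.*

*Proof.* (a) By Lemma 1, the clique created by a node depends only on the set of nodes eliminated before it. We can therefore use the usual dynamic program over subsets of the $h$ nodes of $R_0\setminus R_1$. After these nodes are eliminated, the remaining graph is always the disjoint union of the cliques $I_0\cap C$.

(b) Feige et al. (2008) compute in polynomial time a tree decomposition of width $O(t\sqrt{\log t})$ for a graph of treewidth at most $t$, where $t\ge2$. Apply this to $P$ and $H$, and use Proposition 3.

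(c) Since $M_T\subseteq M_{T+1}$, Theorem 2 shows that the condition is equivalent to $m^*\le\beta$. Orders of $P$ and $H$ form a certificate. For hardness, take a graph $\Gamma$. In every slice, put a binary variable for each node of $\Gamma$ and a binary common child for each edge, with no temporal arcs. For $t\ge2$, we have $m^*\le2^{t+1}$ exactly when $\Gamma$ has treewidth at most $t$. Deciding this is NP-complete (Arnborg et al., 1987). □

Membership in NP is the substantial part of (c). The periodic versions of many NP-complete problems are PSPACE-complete (Orlin, 1985).

### 4.4 Bounding the total size

Lemma 4 controls every bag, so it also applies to the sum of their sizes. Here the length $S$ of the block matters.

**Theorem 3.** *For every 2-TBN, the limit $\rho=\lim_{T\to\infty}tot(M_T)/T$ exists. For all $S\ge1$ and $T\ge h$, joining junction trees of $P$ and of copies of $H_S$ gives a junction tree of $M_T$ of total size at most $tot(P)+\lceil T/S\rceil\,tot(H_S)$. Moreover,*
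$$\rho\le\frac{tot(H_S)}S\le\Bigl(1+\frac{h(8\kappa+5)}S\Bigr)\rho,\qquad \kappa=\max\bigl\{12,\lceil4\log_2(hS\,m(H))\rceil\bigr\}.$$
*In particular, for $0<\varepsilon\le1$, some $S=O\bigl(\frac h\varepsilon\log\frac{h\,m(H)}\varepsilon\bigr)$ gives an asymptotic cost per slice of at most $(1+\varepsilon)\rho$.*

*Proof.* For disjoint nonempty sets, $size(A\cup A')\ge size(A)+size(A')$, because both sizes are at least 2. By restricting bags, any node-disjoint subgraphs $\Gamma_1,\Gamma_2$ of $\Gamma$ satisfy
$$tot(\Gamma)\ge tot(\Gamma_1)+tot(\Gamma_2).\tag{3}$$

We first build the junction tree. Split $H_S$ into its intersections with the components of $G$. By (3), these pieces have junction trees of combined total size at most $tot(H_S)$. Start from a tree attaining $tot(P)$, and add the pieces of $\tau^tH_S$ for $t=0,S,2S,\dots$ with $t<T$. The piece in a component $C$ shares exactly $I_t\cap C$ with the graph built so far. This set is a clique of both graphs, so we can join the two trees at bags containing it.

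Every node of $M_T$ is now covered. An edge with no end in $R_0$ lies in $P$. Any other edge lies in $\tau^tH_S$, where $t$ is the largest multiple of $S$ such that the edge has an end in $R_t$. Deleting the nodes later than $T$ gives the stated tree.

Next, let $a(n)=tot(G[1,n])$. By (3), this sequence is superadditive. By (2), we have $a(n)\le nh\,m(H)$, since each of the $nh$ nodes creates one clique. Fekete's lemma shows that $a(n)/n$ converges to its supremum $\alpha$.

Put $n=S+h+2(2\kappa+1)(2h-1)$, so that $n\le S+h(8\kappa+5)$. With $x=hS\,m(H)\ge2h$, we get
$$a(n)\le xh(8\kappa+6)\le x^2(4\kappa+3)\le2^{\kappa/2}\cdot2^{\kappa/2},$$
where the last step uses $\kappa\ge4\log_2x$ and $\kappa\ge12$. So every bag of a tree attaining $a(n)$ has size at most $2^\kappa$. Apply Lemma 4(b) with $\kappa$ in place of $k$. Empty bags remain empty, and therefore
$$tot(H_S)\le a(n)\le\alpha\,\bigl(S+h(8\kappa+5)\bigr).$$

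Finally, $tot(M_T)\ge a(T-1)$. Combining these bounds gives
$$\alpha\le\liminf_T\frac{tot(M_T)}T\le\limsup_T\frac{tot(M_T)}T\le\frac{tot(H_S)}S\le\alpha\Bigl(1+\frac{h(8\kappa+5)}S\Bigr).$$
Letting $S\to\infty$ shows that $\rho$ exists and equals $\alpha$. □

## 5 Examples

We first show that the direction of elimination matters when $G$ is disconnected. Take $h$ separate binary Markov chains, with the prior $X_0^1\to X_0^2\to\dots\to X_0^h$. Then $M_T$ is a tree, so $m^*=4$. A minimum interface has one node on each chain. Once MIN-ELIM has eliminated everything to the left of a translate that avoids slice 0, Lemma 1 makes that translate a clique of size $2^h$. So Corollary 1(b) fails without connectivity.

The remaining examples come from one family. For even $n\ge4$ and $q\ge2$, the model $D(n,q)$ has a variable $U$ of cardinality $q$ and binary variables $Y^0,\dots,Y^{n-1}$. Its prior has no arcs, and
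$$pa(U_t)=\{U_{t-1},Y^0_t\},\qquad pa(Y^i_t)=\{Y_{t-1}^{(i-1)\bmod n}\}.$$

**Proposition 4.** *The model $D(n,q)$ has $h=n+1$ and $m^*=q^22^n$.*

*(a) If $q=2$, then $k=n+2$, and $m(M_T)<m^*$ whenever $T<n(n-4)/6$. So a threshold of order $hk$ is needed in Theorem 2 for this family.*

*(b) If $q=n$, then $\rho\le(4+o(1))\,m^*/n$ as $n\to\infty$. Every locally finite triangulation of $G$ that is invariant under $\tau^p$ has total clique size at least $m^*/p$ per slice. So period $p$ loses a factor $\Omega(h/p)$ in total size.*

*Proof.* The graph $G$ is connected. The chain $U$ and the $n$ chains through the $Y$ variables are disjoint and cross every interval. Hence a slice is a minimum interface, and we may take $r_i=1$ for all $i$. Then $H$ consists of slices 0 and 1, each made a clique, with the edges of $G$ between them.

Consider an order of $H$ ending with slice 0. The clique created by $U_1$ contains $U_0$, $U_1$ and, for each $i$, either $Y^i_1$ or its parent. So $m(H)\ge q^22^n$. Eliminating $U_1$ first attains this value, and all later cliques have size at most $q2^{n+1}$. Corollary 1(a) gives $m^*=q^22^n$.

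For both (a) and (b), first eliminate all $Y^i_t$ with $i\ne0$. These nodes create cliques of size at most 8. With $y_t=Y^0_t$, all remaining edges have the form $U_{t-1}U_t$, $U_{t-1}y_t$, $U_ty_t$ or $y_ty_{t+n}$.

(a) Let $Q_c$ consist of the remaining nodes whose time is congruent to $c$ modulo $n$. The bags $Q_0\cup Q_c\cup Q_{c+1}$, for $c=1,\dots,n-2$, form a junction tree along a path. Each has at most $6(T/n+1)<n+2$ nodes.

(b) Put $\ell=n/2$, and let $T$ be a multiple of $\ell$. For each multiple $t<T$ of $\ell$, eliminate $U_{t+1},\dots,U_{t+\ell-1}$ in this order. The clique created by $U_s$ lies in $\{U_t,U_s,U_{s+1},y_{t+1},\dots,y_{t+\ell}\}$.

Then eliminate the remaining nodes by increasing time, with $y_t$ before $U_t$. Let $t$ be a multiple of $\ell$. By Lemma 1, the clique of $U_t$ lies in $\{U_t,U_{t+\ell},y_{t+1},\dots,y_{t+n}\}$. For $t-\ell<s\le t$, the clique of $y_s$ lies in $\{U_t,y_s,\dots,y_{s+n}\}$. Summing the sizes per slice, with $q=n$, gives
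$$\rho\le8n+q^32^{\ell}+\frac{q^22^n}{\ell}+q2^{n+1}=(4+o(1))\frac{m^*}n.$$

On the other hand, a triangulation of $G$ induces a triangulation of every $M_T$. By Theorem 2, it has a clique of size at least $m^*$. A maximal clique containing it is finite. Its shifts by multiples of $p$ are distinct maximal cliques, and they contribute at least $m^*/p$ per slice. □

For $D(n,2)$, the bound of Theorem 1 is $2^{2n+2}$. This is almost the square of the optimum $2^{n+2}$.

## 6 Conclusion

We compared constrained and unconstrained triangulations of dBNs given by a 2-TBN. For the largest clique, and beyond a polynomial length, they reach the same optimum. One minimum cut reduces the problem for all these lengths to two fixed graphs, and to one graph when the prior is compatible. For the total size, longer blocks may be necessary, and blocks of polynomial length are asymptotically near-optimal.

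We leave open whether the optimal total size per slice is always attained exactly by a periodic triangulation and, if so, how long its period must be.
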